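# TOTAL ROTATION OF SUPPORT VECTOR MACHINES UNDER A CHANGE OF NORM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The estimator of a support vector machine with an $L_p$ margin is known to stay within a right angle of the Euclidean one. We ask how far it can turn in total while $p$ varies. This angle is $\pi$ times the mean number of times that a random input changes its label. For $M$-dimensional inputs and $2\le p\le P$, where $M\ge4$ and $P\ge3$, we show that the worst case over all training sets has the order
$$M^{\frac{P-2}{4(P-1)}}\sqrt{\log\left(1+P^2/\log^2M\right)},$$
and we find the exact leading constant for each fixed $P>2$. On every interval of exponents below 2, in contrast, the rotation is unbounded already for $M=3$. There we determine the order of the largest number of turns of a given size.

## 1. INTRODUCTION

A support vector machine (SVM) separates its examples by the hyperplane with the largest margin [1], and the margin may be measured in any $L_p$ norm [2, 3]. In the experiments of Pedroso and Murata [3], the choice of $p$ hardly affected the generalization error. Ikeda and Murata [4, 5] studied this geometrically. They showed that the estimator $\boldsymbol w_p$ does not move while the nearest point of the convex hull of the examples stays inside one facet. They also showed that the cosine of the angle between $\boldsymbol w_p$ and $\boldsymbol w_2$ is at least $M^{-|p-2|/(2p)}$, however many examples there are.

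This bound confines the estimator to a spherical cap, but it does not restrict the motion inside the cap. We therefore ask whether the *length* of the path $p\mapsto\boldsymbol w_p$ is also bounded independently of the number of examples. The answer is yes for $p\ge2$ and no for $p<2$. We give matching upper and lower bounds on both sides. For instance, the largest rotation is about $3.9\,M^{1/8}/\log M$ on $2\le p\le3$ for large $M$, and it has the order $M^{1/4}$ on $2\le p\le\log M$.

Later statistical analyses, such as [6, 7], treat one exponent at a time. The closest work on a varying exponent is in approximation theory. The $L_p$ nearest point converges as $p\to\infty$ for an affine subspace [8], but not for every convex set [9]. As $p\to1$, it converges to a point selected by an entropy-like functional [10]. For SVMs, the path in the regularization parameter can have exponentially many pieces [11]. To our knowledge, the worst-case length of the path in $p$ has not been determined before.

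We use the setting of [4]. An input $\boldsymbol x\in\mathbb R^M$ receives the label $\mathrm{sgn}(\boldsymbol w'\boldsymbol x)$, where $'$ on a vector is the transpose. The $N$ examples are strictly separated by a true parameter $\boldsymbol w^*$, and $\boldsymbol f^{(n)}$ denotes the $n$th input multiplied by its label. Logarithms are natural, $c$ and $C$ are positive constants that may change from line to line, and $\asymp$ means equality up to such constants.

## 2. SUPPORT VECTOR MACHINES WITH DIFFERENT NORMS

Let $F$ be the convex hull of the $\boldsymbol f^{(n)}$, so that $\boldsymbol 0\notin F$. For $1<p<\infty$, let $J_p(\boldsymbol v)$ be the vector with elements $\mathrm{sgn}(v_i)|v_i|^{p-1}$. The point $\boldsymbol v_p\in F$ of least $p$-norm is characterized by
$$J_p(\boldsymbol v_p)'(\boldsymbol f-\boldsymbol v_p)\ge0\qquad\text{for all }\boldsymbol f\in F,\tag{1}$$
and the estimator $\boldsymbol w_p$ is the Euclidean unit vector in the direction of $J_p(\boldsymbol v_p)$ [4]. Both are continuous in $p$, since $F$ is compact and the minimizer is unique. The $\nu$-SVM with soft margins replaces $F$ by a smaller polytope, so our upper bounds hold for it too.

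The *rotation* on $[P_0,P]$ is the supremum of $\sum_j\angle(\boldsymbol w_{p_{j-1}},\boldsymbol w_{p_j})$ over all finite increasing sequences in this interval, where $\angle$ is the Euclidean angle. We denote by $T_M(P_0,P)$ the supremum of the rotation over all finite training sets in $\mathbb R^M$.

For a spherically symmetric test input, two estimators disagree with probability equal to their angle divided by $\pi$. Refining the sequence and using monotone convergence gives Crofton's formula: the rotation is $\pi$ times the expected number of sign changes of $p\mapsto\boldsymbol w_p'\boldsymbol x$.

We index paths by the dual exponent $q=p/(p-1)$, for which $J_q$ is the inverse of $J_p$. We call a family of nonzero vectors $\boldsymbol u_q$ *admissible* if
$$G_{\boldsymbol u}(q,r):=J_q(\boldsymbol u_q)'(\boldsymbol u_r-\boldsymbol u_q)\ge0\tag{2}$$
for all its indices $q,r$. The following elementary lemma is in the spirit of Afriat's construction [12].

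**Lemma 1** *For any training set, the scaled estimators $\boldsymbol u_q=J_p(\boldsymbol v_p)/\|\boldsymbol v_p\|_p^p$ form an admissible family, and so do the nearest points $\boldsymbol u_q=\boldsymbol v_q$. Every finite admissible family arises in each of these two ways from a training set with one example per member.*

**Proof** By (1), the scaled estimators satisfy $\boldsymbol u_r'\boldsymbol v_p\ge1=\boldsymbol u_q'\boldsymbol v_p$. Since $J_q(\boldsymbol u_q)$ is a positive multiple of $\boldsymbol v_p$, this is (2). For nearest points, (2) is a case of (1).

Conversely, take the examples $\boldsymbol f_q=J_q(\boldsymbol u_q)/\|\boldsymbol u_q\|_q^q$. By (2), $\boldsymbol u_q'\boldsymbol f_r\ge1=\boldsymbol u_q'\boldsymbol f_q$. Hence the examples are separable, $\boldsymbol v_p=\boldsymbol f_q$ by (1), and the scaled estimator is $\boldsymbol u_q$. If we take the $\boldsymbol u_q$ themselves as examples, then (1) shows that $\boldsymbol v_q=\boldsymbol u_q$. $\square$

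Adding $G_{\boldsymbol u}(q,r)$ and $G_{\boldsymbol u}(r,q)$, as is usual for variational inequalities [13], gives
$$(J_r(\boldsymbol u_r)-J_q(\boldsymbol u_q))'(\boldsymbol u_r-\boldsymbol u_q)\le0,\tag{3}$$
or equivalently
$$(J_r(\boldsymbol u_r)-J_r(\boldsymbol u_q))'(\boldsymbol u_r-\boldsymbol u_q)\le(J_q(\boldsymbol u_q)-J_r(\boldsymbol u_q))'(\boldsymbol u_r-\boldsymbol u_q).\tag{4}$$

## 3. VELOCITY OF THE ESTIMATOR

In this section, $M\ge4$ and $\boldsymbol u=\boldsymbol u_q$ is an admissible family on $1<q\le2$. A dot denotes the derivative in $q$. On the coordinates where $u_i\ne0$, we put
$$g_i=\frac{\dot u_i}{u_i},\qquad \ell_i=\log|u_i|,\qquad \mu_i=\frac{|u_i|^q}{\|\boldsymbol u\|_q^q},\qquad \lambda_i=\frac{u_i^2}{\|\boldsymbol u\|_2^2}.$$
Sums run over these coordinates, and means and variances refer to the probability vectors $\mu$ and $\lambda$.

### 3.1. A Differential Inequality

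**Lemma 2** *The family is Lipschitz on $[a,2]$ for every $a>1$. For almost every $q$, its angular speed $\omega$ satisfies $\omega^2=\mathrm{Var}_\lambda\,g$, and*
$$E_\mu g=0,\qquad (q-1)E_\mu g^2\le-E_\mu[g\ell].\tag{5}$$

**Proof** By (2) and convexity, $\|\boldsymbol u_q\|_q\le\|\boldsymbol u_r\|_q$ for all $q,r$. So the family is bounded away from zero, and its coordinates are bounded by some $\Gamma\ge1$. For $q,r\in[a,2]$, the left side of (4) is at least $(a-1)\Gamma^{-1}\|\boldsymbol u_r-\boldsymbol u_q\|_2^2$. The right side is at most $C|q-r|\,\|\boldsymbol u_r-\boldsymbol u_q\|_2$, with $C$ depending on $a$ and $\Gamma$. This proves the Lipschitz property.

Hence, for almost every $q$, the derivative exists and $\dot u_i=0$ whenever $u_i=0$. Differentiating $\boldsymbol u/\|\boldsymbol u\|_2$ at such a point gives the formula for $\omega$. The function $G_{\boldsymbol u}(q,\cdot)$ is minimal at $q$, which gives $E_\mu g=0$.

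In (3), the coordinates that vanish at $q$ contribute nonnegative terms, and we drop them. Dividing by $(r-q)^2$ and letting $r\to q$, we obtain $\sum_i|u_i|^q((q-1)g_i+\ell_i)g_i\le0$. $\square$

Geometrically, (5) places $g$ in the ball whose diameter joins $0$ to $-(\ell-E_\mu\ell)/(q-1)$. These ends are the two extreme cases in [4]: the nearest point lies inside a facet, or it rests at a vertex.

### 3.2. Bounds on the Angular Speed

We write
$$\kappa=1-\frac q2,\quad \rho=\sum_i\lambda_i^{q/2},\quad V=\mathrm{Var}_\mu\,\ell,\quad W=\rho V,\quad \phi_q(t)=t^{q/2}\log^2t .$$
Since $\lambda_i\le\lambda_i^{q/2}=\rho\mu_i$, we have
$$\omega^2\le\rho\,E_\mu g^2.\tag{6}$$
A variance is at most the mean square deviation from any constant. So for every $\tau>0$,
$$W\le\frac14\sum_i\lambda_i^{q/2}\log^2\frac{\lambda_i}{\tau}=\frac{\tau^{q/2}}4\sum_i\phi_q\!\left(\frac{\lambda_i}\tau\right).\tag{7}$$

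**Lemma 3** *Let $K=\min\{\log M,1/(2-q)\}$. Then $W\le2K^2M^\kappa$ for every nonzero vector, and for almost every $q$,*
$$\omega\le\frac{\sqrt2\,K}{q-1}M^{(2-q)/4}.$$

**Proof** We have $\phi_q(t)\le4$ for $t\le1$ and $\phi_q(t)\le4K^2t$ for $1\le t\le M$. As $K\ge1$, (7) with $\tau=1/M$ gives the bound on $W$. By (5) and the Cauchy–Schwarz inequality, $E_\mu g^2\le V/(q-1)^2$. Now use (6). $\square$

When $q$ is near 1, this speed cannot be kept up for long, because moving fast forces the entropy of $\mu$ to grow.

**Lemma 4** *If $1<a<q_*:=1+1/(2\log M)$, then*
$$\int_a^{q_*}(q-1)\,\omega^2\,dq\le3\sqrt M.$$

**Proof** The entropy $H=-\sum_i\mu_i\log\mu_i$ is a $C^1$ function of $(q,\boldsymbol u)$ for $q>1$ and $\boldsymbol u\neq\boldsymbol 0$. It is therefore Lipschitz along the path on $[a,q_*]$. Almost everywhere,
$$\dot H=-\mathrm{Cov}_\mu(\ell+qg,\,q\ell)=-qV-q^2E_\mu[g\ell].$$
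By (5), $(q-1)E_\mu g^2\le\dot H+qV$. Jensen's inequality gives $\rho^{-2/q}=\sum_i\mu_i^{2/q}\ge e^{-(2/q-1)H}$, so $\rho\le e^{H/2}$. By (6),
$$(q-1)\omega^2\le e^{H/2}\dot H+e^{H/2}qV.\tag{8}$$
The integral of the first term is at most $2\sqrt M$, since $H\le\log M$.

For the second term, put $Y_i=\log(M\mu_i)\le\log M$ and $D=E_\mu Y=\log M-H\ge0$. Since $\mu_i=e^{Y_i}/M$, the negative part of $Y$ has first and second moments at most 1. Therefore
$$qV\le q^2V\le E_\mu Y^2\le1+(D+1)\log M.$$
As $e^{H/2}=\sqrt Me^{-D/2}$ and $(D+1)e^{-D/2}\le1.22$, the second term of (8) is at most $2\sqrt M\log M$. Its integral is at most $\sqrt M$. $\square$

The next lemma gives the sharp constant in Lemma 3.

**Lemma 5** *Let $I\subset(1,2)$ be compact, and let $c_0,c_1>0$ satisfy $\phi_q(t)\le c_0+c_1t$ for all $t>0$ and $q\in I$. Then, as $M\to\infty$,*
$$\omega\le(1+o(1))\,\frac{c_1^{q/4}(c_0M/2)^{(2-q)/4}}{4(q-1)}$$
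*for almost every $q\in I$, uniformly in $q$ and in the family.*

**Proof** Put $h=g+(\ell-E_\mu\ell)/(2(q-1))$. Completing the square in (5) gives
$$\sum_i\lambda_i^{q/2}h_i^2\le\frac{W}{4(q-1)^2}=O(M^\kappa).\tag{9}$$
Let $S=\{i:\lambda_i>M^{-1/2}\}$ and $m=\sum_{i\notin S}\lambda_i$. By (9), $\sum_{i\notin S}\lambda_ih_i^2=O(M^{\kappa/2})$. The bound on $W$ in Lemma 3, taken at the exponent 2, gives $\mathrm{Var}_\lambda\,\ell\le2\log^2M$. The triangle inequality for standard deviations now yields
$$\omega\le\sqrt{\mathrm{Var}_\lambda(h1_S)}+o(M^{\kappa/2}).\tag{10}$$

We bound this variance by a diagonal form, much as in [14]. Using $-2h_ih_j\le h_i^2+h_j^2$ for $i\ne j$, and then $2-t\le1/t$, we get
$$\mathrm{Var}_\lambda(h1_S)\le\sum_{i\in S}\lambda_i(2-m-2\lambda_i)h_i^2\le\sum_{i\in S}\frac{\lambda_ih_i^2}{m+2\lambda_i}.$$
The weighted arithmetic–geometric mean inequality gives $m+2\lambda_i\ge m^{q/2}\lambda_i^\kappa/B$, where $B=(1-\kappa)^{1-\kappa}(\kappa/2)^\kappa$. The variance is also at most the left side of (9). Hence
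$$\mathrm{Var}_\lambda(h1_S)\le\min\{1,Bm^{-q/2}\}\frac{W}{4(q-1)^2}.\tag{11}$$

Finally, apply (7) with
$$\tau=\frac{\kappa c_1(m+1/M)}{(1-\kappa)c_0M}.$$
On $S$ we have $|\log(\lambda_i/\tau)|=O(\log M)$ and $\sum_S\lambda_i^{q/2}\le|S|^\kappa\le M^{\kappa/2}$. So these coordinates contribute $o(M^\kappa)$. The others contribute at most
$$\frac{\tau^{q/2}}4\left(c_0M+\frac{c_1(m+1/M)}\tau\right)=A\,(m+1/M)^{q/2}M^\kappa,$$
where $A=\frac14(c_0/\kappa)^\kappa(c_1/(1-\kappa))^{1-\kappa}$. Thus $W\le(Am^{q/2}+o(1))M^\kappa$. Since $AB=\frac14(c_0/2)^\kappa c_1^{q/2}$, the lemma follows from (10) and (11). $\square$

## 4. EXAMPLES THAT MAKE THE ESTIMATOR OSCILLATE

The function $G$ in (2) is a sum over coordinates. We let one block of coordinates move slowly so that it satisfies (2) with a surplus. A second block then uses this surplus to oscillate.

### 4.1. The Slow Block

Let $\xi_1,\dots,\xi_n$ be real numbers and put $\psi(t)=\log\sum_ie^{t\xi_i}$. Let $\beta$ be a smooth decreasing positive function on $[a,b]\subset(1,\infty)$ such that $\beta(a)=1$ and $\alpha(q)=(q-1)\beta(q)$ is increasing. Define $\boldsymbol y_q\in\mathbb R^n$ by
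$$(\boldsymbol y_q)_i=e^{\gamma(q)+\beta(q)\xi_i},\qquad\gamma(a)=0,\qquad\dot\gamma=-\dot\beta\,\psi'(\alpha+\beta).$$

**Lemma 6** *Let $\sigma^2$ be the minimum of $\psi''(\alpha(q)+\beta(r))$ over $q,r\in[a,b]$. Then for all $q,r\in[a,b]$,*
$$G_{\boldsymbol y}(q,r)\ge\sigma^2\|\boldsymbol y_q\|_q^q\int_q^r|\dot\beta(s)|\,(\alpha(s)-\alpha(q))\,ds\ge0.\tag{12}$$

**Proof** The logarithm of $J_q(\boldsymbol y_q)'\boldsymbol y_s$ is $(q-1)\gamma(q)+\gamma(s)+\psi(\alpha(q)+\beta(s))$. Its derivative in $s$ is
$$|\dot\beta(s)|\,\big[\psi'(\alpha(s)+\beta(s))-\psi'(\alpha(q)+\beta(s))\big].$$
The bracket has the sign of $s-q$ and modulus at least $\sigma^2|\alpha(s)-\alpha(q)|$. Integrate from $q$ to $r$ and use $e^t-1\ge t$. $\square$

We call the block *binary* if half of the $\xi_i$ are 0 and half are 1. Then $0\le\gamma\le1$, all coordinates lie in $[1,e^2]$, and $\sigma^2\ge e^{-b}/4$. We call
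$$\beta(q)=\sqrt{(a-1)/(q-1)}$$
the *standard* choice of $\beta$. For a binary block with this choice, (12) gives
$$G_{\boldsymbol y}(q,r)\ge c\,n\,(q-r)^2,\tag{13}$$
where $c$ depends only on $a$ and $b$.

### 4.2. The Oscillating Block

Take $q_0<\dots<q_k$ in $[a,b]$ and two vectors $\boldsymbol z^+,\boldsymbol z^-$. Let $\boldsymbol u_{q_j}=(\boldsymbol y_{q_j},\boldsymbol z^+)$ for even $j$ and $\boldsymbol u_{q_j}=(\boldsymbol y_{q_j},\boldsymbol z^-)$ for odd $j$. Put
$$d(q)=\max_\pm J_q(\boldsymbol z^\pm)'(\boldsymbol z^\pm-\boldsymbol z^\mp).$$
The second block contributes $0$ to $G_{\boldsymbol u}(q_i,q_j)$ when $i-j$ is even, and at least $-d(q_i)$ otherwise. Hence the family is admissible if
$$G_{\boldsymbol y}(q_i,q_j)\ge d(q_i)\qquad\text{for all }i\ne j.\tag{14}$$
By Lemma 1, it then consists of scaled estimators of a training set with $k+1$ examples.

For $b\le2$, our main choice is $\boldsymbol z^\pm=R\,(1\pm\eta,1\mp\eta)$ with $R>0$ and $0<\eta<1$. The mean value theorem gives
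$$d(q)=2\eta R^q\big((1+\eta)^{q-1}-(1-\eta)^{q-1}\big)\le\frac{4(q-1)\eta^2R^q}{1-\eta}.\tag{15}$$
The component of $\boldsymbol u_{q_j}$ along $(0,\dots,0,1,-1)/\sqrt2$ is $(-1)^j\sqrt2\,\eta R$. Therefore
$$\angle(\boldsymbol u_{q_{j-1}},\boldsymbol u_{q_j})\ge\frac{2\sqrt2\,\eta R}{\max_i\|\boldsymbol u_{q_i}\|_2}.\tag{16}$$

## 5. ROTATION OF ESTIMATORS AND NEAREST POINTS

### 5.1. Exponents Above Two

In this subsection $a=P/(P-1)$. Thus $p\in[2,P]$ corresponds to $q\in[a,2]$, and $(2-a)/4=(P-2)/(4(P-1))$.

**Theorem 1** *For all $M\ge4$ and $P\ge3$,*
$$T_M(2,P)\asymp M^{\frac{P-2}{4(P-1)}}\sqrt{\log\left(1+\frac{P^2}{\log^2M}\right)},$$
*with absolute constants.*

The behavior changes near $P=\log M$, where the $L_P$ norm becomes equivalent to the $L_\infty$ norm up to a constant factor. Beyond this point, the largest rotation still grows without bound, but only like $\sqrt{\log P}$.

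**Proof** Put $\chi=1/((a-1)\log M)=(P-1)/\log M$. The square root in the theorem has the order $\chi$ for $\chi\le2$ and the order $\sqrt{\log\chi}$ for $\chi\ge2$.

*Upper bound.* The rotation equals $\int_a^2\omega\,dq$. We integrate Lemma 3, using $K\le4$ on $[a,7/4]$ and $K\le\log M$ on $[7/4,2]$. Since $a\le3/2$, this gives
$$\int_a^2\omega\,dq\le C\chi M^{(2-a)/4}+CM^{1/16}\log M\le C\chi M^{(2-a)/4}.\tag{17}$$
This suffices for $\chi\le2$. If $\chi>2$, then $a<q_*\le3/2$. Lemma 4 and the Cauchy–Schwarz inequality give
$$\int_a^{q_*}\omega\,dq\le M^{1/4}\sqrt{3\log(\chi/2)}.$$
By (17) with $q_*$ in place of $a$, the integral over $[q_*,2]$ is at most $CM^{1/4}$. Finally, $M^{1/4}\le e^{1/8}M^{(2-a)/4}$ in this case.

*Lower bound.* Let $b=a+1/(2\log M)<2$. The variable $t(q)=\log((q-1)/(a-1))$ ranges over $[0,\Lambda]$ on $[a,b]$, where $\Lambda=\log(1+\chi/2)$. Take a binary block whose size $n$ is the largest even number not exceeding $M-2$, and set any unused coordinate to zero. Let
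$$\beta=e^{-\theta t},\qquad\theta=1/(2+\Lambda).$$
Then $|d\beta/dt|\ge\theta/e$ and $d\alpha/dt\ge(q-1)/(2e)$.

Suppose that $\Delta\le1$ and $|t(r)-t(q)|\ge\Delta$. We restrict the integral in (12) to $|t(s)-t(q)|\le\Delta$, where $s-1\ge(q-1)/e$. This gives
$$G_{\boldsymbol y}(q,r)\ge cM\theta(q-1)\Delta^2.$$
With $R=\sqrt M$ and $\eta\le1/2$, (15) gives $d(q)\le C(q-1)\eta^2M^{a/2}$ on $[a,b]$. So (14) holds for
$$t(q_j)=j\Delta,\qquad\Delta=\Lambda/k,\qquad\eta=c\sqrt\theta\,\Delta M^{(2-a)/4},$$
where $c$ is a small absolute constant and $k$ is large enough that $\Delta\le1$ and $\eta\le1/2$. Since $\|\boldsymbol u_{q_j}\|_2\le C\sqrt M$, (16) shows that the rotation is at least
$$ck\eta\asymp\frac{\Lambda}{\sqrt{2+\Lambda}}M^{(2-a)/4}.$$
This has the required order in both ranges of $\chi$. $\square$

For a fixed $P>2$, the leading constant comes from a double tangent of $\phi_a(t)=t^{a/2}\log^2t$. This function is unbounded, and $\phi_a(t)/t$ tends to $\infty$ at $0$ and to $0$ at $\infty$. So there are lines $c_0+c_1t$ above its graph, and all of them have $c_0,c_1>0$. Take the one that is lowest at $t=1$. Since $\phi_a(1)=0$, this line touches the graph at points $t_-\in(0,1)$ and $t_+>1$; otherwise a slight tilt would lower it at 1.

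**Theorem 2** *Fix $2\le P_0<P$, and let $c_0+c_1t$ be this double tangent. As $M\to\infty$,*
$$T_M(P_0,P)=(1+o(1))\,(P-1)\,\frac{c_1^{a/4}\,(c_0M/2)^{(2-a)/4}}{\log M}.$$

For $P=3$, numerical evaluation gives $c_0\approx0.64$ and $c_1\approx8.66$, and hence the value quoted in the Introduction.

**Proof** Put $\kappa=1-a/2$, $R^2=c_0M/(2c_1)$ and
$$\Omega(q)=\frac{c_1^{q/4}(c_0M/2)^{(2-q)/4}}{4(a-1)}=\frac{\sqrt{c_0M/2}\;R^{-q/2}}{4(a-1)}.$$
For each fixed $\delta>0$, the integral $\int_a^{a+\delta}\Omega\,dq$ is asymptotic to $4\Omega(a)/\log M$, which is the claimed value. Fix $\epsilon>0$.

*Upper bound.* The $q$-derivative of $\phi_q(t)/(c_0+c_1t)$ is bounded uniformly in $t$ for $q$ near $a$. So for small $\delta$, Lemma 5 applies on $[a,a+\delta]$ with $(1+\epsilon)c_0$ and $(1+\epsilon)c_1$. It gives $\omega\le(1+\epsilon)\Omega$ there for large $M$. By Lemma 3, the remaining exponents contribute $O(M^{(2-a-\delta)/4}\log M)$, which is negligible.

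*Lower bound.* Let $X$ take the values $t_\pm$ with probabilities chosen so that $E[X^{a/2}\log X]=0$. At $t_\pm$ we have $\phi_a=c_0+c_1t$ and $\phi_a'=c_1$. Taking expectations in the identity $t\phi_a'(t)=(1-\kappa)\phi_a(t)+2t^{a/2}\log t$ therefore gives
$$EX=\frac{(1-\kappa)c_0}{\kappa c_1},\qquad E\phi_a(X)=\frac{c_0}\kappa.$$

Take a slow block with $n=M-2$ and the standard $\beta$. Let the $\xi_i$ take the values $\frac12\log t_\pm$ in proportions tending to the law of $X$. Then
$$\frac{\|\boldsymbol y_a\|_2^2}M\to EX,\qquad\frac{\psi''(a)\|\boldsymbol y_a\|_a^a}M\to\frac{c_0}{4\kappa},\qquad|\dot\beta(a)|\,\dot\alpha(a)=\frac1{4(a-1)}.$$
Also $M\,EX+2R^2=2R^2/\kappa$. The functions $\psi''$, $\|\boldsymbol y_q\|_q^q/n$ and $\|\boldsymbol y_q\|_2^2/n$ depend on $M$ only through the proportions, and they are jointly continuous in their argument and the proportions.

By (12) and (15), we can thus fix $\delta$ and $\eta$ so small that, for large $M$ and all $q,r\in[a,a+\delta]$,
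$$G_{\boldsymbol y}(q,r)\ge\frac{c_0M(q-r)^2}{32(1+\epsilon)\kappa(a-1)},\qquad d(q)\le4(1+\epsilon)(a-1)\eta^2R^q,$$
and $\|(\boldsymbol y_q,\boldsymbol z^\pm)\|_2\le(1+\epsilon)R\sqrt{2/\kappa}$. We also require $a+\delta<P_0/(P_0-1)$. It follows that $G_{\boldsymbol y}(q,r)\ge d(q)$ whenever $|q-r|\ge2(1+\epsilon)\eta\sqrt\kappa/\Omega(q)$.

Starting from $q_0=a$, put
$$q_{j+1}=q_j+2(1+\epsilon)^2\eta\sqrt\kappa/\Omega(q_j)$$
as long as the points stay in $[a,a+\delta]$. These steps are $o(1/\log M)$. Hence $1\le\Omega(q_j)/\Omega(q_{j+1})\le1+\epsilon$ for large $M$, and (14) holds. By (16), each step turns the estimator by at least
$$\frac{2\eta\sqrt\kappa}{1+\epsilon}\ge(1+\epsilon)^{-3}\int_{q_j}^{q_{j+1}}\Omega\,dq.$$
The rotation is thus at least $(1+\epsilon)^{-3}\int_a^{a+\delta}\Omega\,dq-O(1)$. Since $\epsilon$ is arbitrary, the theorem follows. $\square$

The same order is reached by large turns that are visible in the generalization error. For spherically symmetric test inputs, this error is $\angle(\boldsymbol w_p,\boldsymbol w^*)/\pi$.

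**Corollary 1** *Fix $P>2$ and $0<\delta<1/4$. Count the passages of the generalization error between $[0,\delta]$ and $[1/2-\delta,1]$ as $p$ runs through $[2,P]$. As $M\to\infty$, the largest count over all true parameters and training sets has the order $M^{(2-a)/4}/\log M$. This order is attained with $N$ of the same order.*

**Proof** Each passage requires a rotation of at least $\pi(1/2-2\delta)$, so Theorem 2 gives the upper bound.

For the lower bound, take a binary block of the size used in Theorem 1, with the standard $\beta$ on $[a,2]$. Let $\boldsymbol z^+=(R,0)$ and $\boldsymbol z^-=(0,R)$, where $R=2e^2\sqrt M/(\pi\delta)$. On $[a,a+1/\log M]$ we have $d(q)=R^q\le CM^{a/2}$. By (13), condition (14) holds for a grid of spacing $CM^{(a-2)/4}$ in this interval.

The vectors $\boldsymbol u_{q_j}$ lie alternately within the angle $\pi\delta/2$ of two orthogonal axes. The parameter $\boldsymbol w^*=\boldsymbol u_{q_0}$ labels all the examples correctly. With this choice, the error is at most $\delta$ for even $j$ and at least $1/2-\delta$ for odd $j$. $\square$

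### 5.2. Exponents Below Two

Fix $1<P<P_1\le2$ and put $b=P/(P-1)>2$. Let $S_M(\varepsilon)$ be the largest $k$ for which some training set in $\mathbb R^M$ has exponents $p_0<\dots<p_k$ in $[P,P_1]$ with $\angle(\boldsymbol w_{p_{j-1}},\boldsymbol w_{p_j})\ge\varepsilon$ for every $j$.

**Theorem 3** *For all $M\ge3$ and $0<\varepsilon\le1$,*
$$1+S_M(\varepsilon)\asymp\frac{M^{(b-2)/4}}{\varepsilon^{b/2}\log(M/\varepsilon)},$$
*with constants depending only on $P$ and $P_1$. In particular, $T_M(P,P_1)=\infty$.*

**Proof** Put $\zeta=M^{1/4}\varepsilon^{-1/2}\ge3^{1/4}$. The right side has the order $Z=\varepsilon^{-1}\zeta^{b-2}/\log\zeta$. The dual exponents fill an interval $[a,b]$ with $a\ge2$.

*Upper bound.* Suppose that $2\le r<q\le b$ and $\angle(\boldsymbol u_r,\boldsymbol u_q)\ge\varepsilon$. Scaling the whole family preserves (2), so we may assume that $\boldsymbol u=\boldsymbol u_q$ has $\|\boldsymbol u\|_2=1$. Put $\boldsymbol e=\boldsymbol u_r-\boldsymbol u_q$ and
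$$Q=\sum_i\big(|u_i|^{r-2}+|u_i+e_i|^{r-2}\big)e_i^2,\qquad L=\sum_i|u_i|^r\log^2|u_i|.$$
The left side of (4) is at least $Q/2$, because the difference is
$$\frac12\sum_i\big(|u_i+e_i|^{r-2}-|u_i|^{r-2}\big)\big((u_i+e_i)^2-u_i^2\big)\ge0.$$
Since $|u_i|\le1$, the right side of (4) is at most
$$(q-r)\sum_i|u_i|^{r-1}\big|\log|u_i|\big|\,|e_i|\le(q-r)\sqrt{LQ}.$$
Hence $Q\le4(q-r)^2L$. On the other hand, $\|\boldsymbol e\|_2\ge\sin\varepsilon$, so
$$Q\ge2^{2-r}\|\boldsymbol e\|_r^r\ge cM^{1-r/2}\varepsilon^r.$$

Maximizing $t^{r-2}\log^2t$ on $(0,1]$ gives $L\le(r-2)^{-2}$. Splitting the sum at $|u_i|=1/M$ gives $L\le1+\log^2M$. Therefore
$$q-r\ge\frac{c\,\varepsilon\,\zeta^{2-r}}{\min\{\log M,1/(r-2)\}}.$$

We count the turns by their smaller dual exponent $r$. At most $1+C\varepsilon^{-1}\zeta^{(b-2)/2}\log M$ of them have $r\le(b+2)/2$. Among the others, at most $1+Ce^{-j}Z$ satisfy $j\le(b-r)\log\zeta<j+1$, and only $O(\log\zeta)$ integers $j\ge0$ occur. Since $\log M\le4\log\zeta$, the total is $O(Z)$. As $Z\ge c$, this also bounds $1+S_M(\varepsilon)$.

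*Lower bound.* Take a binary block with $n=2$ and the standard $\beta$, so that $\|\boldsymbol y_q\|_2\le11$. Let
$$\boldsymbol z^\pm=\pm\frac{11\varepsilon}{\sqrt{M-2}}(1,\dots,1)\in\mathbb R^{M-2}.$$
Consecutive vectors $\boldsymbol u_{q_j}$ lie on opposite sides of the hyperplane orthogonal to $(\boldsymbol 0,\boldsymbol z^+)$. Each makes an angle of at least $\arctan\varepsilon\ge\varepsilon/2$ with it, so every step is a turn of at least $\varepsilon$.

We have $d(q)\le C\varepsilon^2\zeta^{-2(q-2)}$. On an interval $[b-c/\log\zeta,b]\subset[a,b]$, this is at most $C\varepsilon^2\zeta^{-2(b-2)}$. By (13), condition (14) holds for a grid of spacing $C\varepsilon\zeta^{2-b}$ in this interval. Such a grid has at least $cZ$ points.

Finally, $T_M(P,P_1)\ge\varepsilon S_M(\varepsilon)$, which tends to infinity as $\varepsilon\to0$ because $b>2$. $\square$

These theorems also settle the question for nearest points. By Lemma 1, the largest rotation of $\boldsymbol v_p$ on $a\le p\le b$ is exactly $T_M\big(\frac b{b-1},\frac a{a-1}\big)$, and the numbers of turns correspond in the same way. The two sides of $p=2$ therefore exchange roles. For fixed $M\ge4$, the largest rotation of $\boldsymbol v_p$ on $[a,2]$ grows like $\sqrt{\log(1/(a-1))}$ as $a\to1$, although each individual path converges [10].

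## 6. CONCLUSIONS

The angle between two SVM estimators was known to be bounded independently of the number of examples. We showed that the total rotation on a compact interval of exponents has such a bound when the interval lies in $[2,\infty)$, and has none otherwise once $M\ge3$. For $2\le p\le P$, we found the order of the largest rotation uniformly in $M\ge4$ and $P\ge3$, and its leading constant for fixed $P$. For $p<2$, we found the order of the largest number of turns of any given size.

The lower bounds use specially constructed training sets, so they do not conflict with the weak dependence on $p$ observed in [3]. The rotation for randomly drawn examples is not treated here.

## 7. REFERENCES

[1] V. N. Vapnik, *The Nature of Statistical Learning Theory*, Springer-Verlag, 1995.

[2] O. L. Mangasarian, "Arbitrary-norm separating plane," *Operations Research Letters*, **24**, 15–23, 1999.

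[3] J. P. Pedroso and N. Murata, "Support vector machines with different norms: Motivation, formulations and results," *Pattern Recog. Lett.*, **22**, 1263–1272, 2001.

[4] K. Ikeda and N. Murata, "Effects of norms on learning properties of support vector machines," *Proc. IEEE ICASSP*, 2005.

[5] K. Ikeda and N. Murata, "Geometrical properties of Nu support vector machines with different norms," *Neural Comp.*, **17**, 2508–2529, 2005.

[6] K. Donhauser, N. Ruggeri, S. Stojanovic and F. Yang, "Fast rates for noisy interpolation require rethinking the effects of inductive bias," *Proc. ICML*, 2022.

[7] S. Stojanovic, K. Donhauser and F. Yang, "Tight bounds for maximum $\ell_1$-margin classifiers," arXiv:2212.03783, 2022.

[8] J. Descloux, "Approximations in $L^p$ and Chebyshev approximations," *J. Soc. Indust. Appl. Math.*, **11**, 1017–1026, 1963.

[9] A. Egger and R. Huotari, "The Pólya algorithm on convex sets," *J. Approx. Theory*, **56**, 212–216, 1989.

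[10] D. Landers and L. Rogge, "Natural choice of $L_1$-approximants," *J. Approx. Theory*, **33**, 268–280, 1981.

[11] B. Gärtner, M. Jaggi and C. Maria, "An exponential lower bound on the complexity of regularization paths," *J. Comput. Geom.*, **3**, 168–195, 2012.

[12] S. N. Afriat, "The construction of utility functions from expenditure data," *Int. Econ. Rev.*, **8**, 67–77, 1967.

[13] S. Dafermos, "Sensitivity analysis in variational inequalities," *Math. Oper. Res.*, **13**, 421–434, 1988.

[14] D. Böhning, "Multinomial logistic regression algorithm," *Ann. Inst. Statist. Math.*, **44**, 197–200, 1992.
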